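# The Existence of LTL Prophecies for HyperLTL Is Decidable Exactly for the Prefixes $\exists^*\forall^*\exists^*\forall^*$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A HyperLTL formula with quantifier alternations can be verified by winning a game under partial information. The existential players often need prophecies, which tell them something about the future of the traces quantified earlier. Arbitrary $\omega$-regular prophecies are known to make such games complete. In the framework of Beutner and Finkbeiner, however, prophecies are LTL formulas. We ask whether, for a given finite system and formula, some family of LTL prophecies makes the game winning, and we settle the decidability of this question for every quantifier prefix. It is decidable for prefixes in $\exists^*\forall^*\exists^*\forall^*$. For every other prefix it is $\Sigma^0_1$-complete, even if the formula is known to hold and a single $\omega$-regular prophecy proves it. The size of the smallest sufficient family of LTL prophecies therefore has no computable bound. Undecidability persists if prophecies are written in any extension of LTL by finitely many $\omega$-regular connectives. The cause is that each individual game has hierarchical information, whereas the search for prophecies contains an information fork.

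## I. Introduction

Hyperproperties [1] are requirements that compare several executions of a system. HyperLTL [2] expresses them by placing trace quantifiers in front of an LTL formula. For example,

$$\forall\pi_1.\,\forall\pi_2.\,\exists\pi_3.\ \Box(o_{\pi_1}\leftrightarrow o_{\pi_3})\wedge\Box(h_{\pi_2}\leftrightarrow h_{\pi_3})$$

says that every sequence of outputs $o$ is compatible with every sequence of secrets $h$. Statements about what one observer knows about another observer's knowledge lead to further alternations between $\forall$ and $\exists$.

*Games and Prophecies.* Game-based verification [3], [4] assigns the quantifiers to players, who build their traces one step at a time. Winning strategies for the existential players certify that the formula holds. Beutner and Finkbeiner [5] extended the method to all quantifier prefixes by hiding from each player the traces quantified after hers. Information in their game is hierarchical, so the winner can be computed.

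An existential player may lose only because she has to move too early. The remedy is a *prophecy* [3], [7]: a property of the future whose truth value the opponent must announce in every round. A proof thus consists of a finite family of prophecies and strategies that win with them.

*Finding the Prophecies.* If all $\omega$-regular prophecies are allowed, a sufficient family can be computed for every true $\forall^*\exists^*$ formula [4]. Beutner and Finkbeiner [5] conjecture completeness for all prefixes, and Winter and Zimmermann [6] prove it for a closely related game. These prophecies are automata derived from the state space of the system.

The proof systems of [3] and [5] instead take prophecies to be LTL formulas, which a user can write and read alongside the specification. With this choice, some true formulas have no proof (Example 1). This raises the basic question about the method: *can one tell whether a proof exists?*

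*A Dichotomy.* We answer this question for every prefix (Theorem 1). The existence of sufficient LTL prophecies is decidable if the prefix avoids $\forall\exists\forall\exists$ as a subsequence, and $\Sigma^0_1$-complete otherwise. For the alternating prefixes $(\forall\exists)^n$ used in [5], it is thus decidable for $n=1$ and undecidable for every $n\ge2$. From that point on, truth is decidable but provability is not, and the smallest proof can exceed every computable bound.

*Beyond LTL.* Adding operators to the prophecy language does not repair this. The undecidability proof applies to every class of prophecies that contains LTL and whose syntactic monoids lie in a proper pseudovariety. This covers every extension of LTL by finitely many $\omega$-regular connectives (Corollary 1).

*Prophecies Break the Hierarchy.* Consider $\forall\pi_1\exists\pi_2\forall\pi_3\exists\pi_4$, and regard the unknown prophecies for $\pi_4$ as one more process to be synthesized. This process sees $\pi_3$, which the player of $\pi_2$ does not. That player can compute parities in $\pi_1$, which LTL cannot. Their information is incomparable, as in the undecidable architectures of distributed synthesis [9], [10]. We use this to force the player of $\pi_2$ to send messages to the prophecies, and we use the lengths of these messages to compare counters (Section IV).

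*The Decidable Side.* For $\exists^*\forall^*\exists^*\forall^*$, no useful prophecy mentions a trace that reacts to the opponent. We replace the infinitely many prophecy families by finitely many parity games. The main step carries the saturation method for first-order separation [13], [14] from languages to games (Section V).

*Proofs.* The proofs not given in the main text are in the appendices.

## II. Preliminaries

*Kripke Structures and HyperLTL.* As in [5], a Kripke structure is a tuple $\mathcal K=(S,s_{\mathit{init}},\mathbb D,\kappa,\ell)$. It has a finite set of states $S$, an initial state $s_{\mathit{init}}\notin S$, a finite set of directions $\mathbb D$, a transition function $\kappa:(S\cup\{s_{\mathit{init}}\})\times\mathbb D\to S$, and a labeling $\ell$ of the states by subsets of $\mathit{AP}$. A trace is the sequence of labels of an infinite path. Position $0$ of every path is $s_{\mathit{init}}$, so we identify paths and traces with their positions $1,2,\ldots$ and index all words from $1$.

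A HyperLTL formula has the form $\varphi=\mathbb Q_1\pi_1\ldots\mathbb Q_n\pi_n.\,\psi$. Its quantifiers range over the traces of $\mathcal K$. Its body $\psi$ is an LTL formula over atoms $a_{\pi_i}$, evaluated at position $0$. The body is a *transition invariant* if it has the form $\Box\theta$, where $\theta$ is a Boolean combination of formulas $a_\pi$ and $\bigcirc a_\pi$. We use standard facts about $\omega$-automata and parity games [25]. A parity condition holds if the least color seen infinitely often is even.

*First-Order Logic.* FO is first-order logic over words with the order predicate. We need the following classical facts [15], [16].

- **(F1)** An $\omega$-language is LTL-definable iff it is FO-definable.
- **(F2)** A language of finite words is FO-definable iff a finite aperiodic monoid recognizes it.
- **(F3)** If $U,V$ are FO-definable languages of nonempty finite words and $VV\subseteq V$, then $V^\omega$ and $UV^\omega$ are FO-definable.
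- **(F4)** Let $\equiv_k$ denote agreement on all FO sentences of quantifier rank at most $k$. It is preserved by finite and infinite concatenation, and $w^n\equiv_k w^{n+1}$ for $n\ge2^k$.

*Monoids.* For an $\omega$-regular $L\subseteq\Sigma^\omega$, write $w\approx_L w'$ if $pws\in L\Leftrightarrow pw's\in L$ for all $p\in\Sigma^*$ and $s\in\Sigma^\omega$. We call the finite monoid $\Sigma^*/{\approx_L}$ the *syntactic monoid* of $L$. A *pseudovariety* is a class of finite monoids closed under finite products, submonoids and quotients. It is *proper* if it omits some finite monoid. For a pseudovariety $\mathbf V$, a *$\mathbf V$-language* is an $\omega$-regular language whose syntactic monoid lies in $\mathbf V$.

## III. Games with Prophecies

Fix $\mathcal K$ and $\varphi=\mathbb Q_1\pi_1\ldots\mathbb Q_n\pi_n.\,\psi$.

**Definition 1** (following [5]). A *prophecy family* $\vec\Xi$ assigns to each universal index $i$ a finite set $\Xi_i$ of $\omega$-regular languages over $(2^{\mathit{AP}})^i$. A prophecy in $\Xi_i$ *holds at position $j$* if it contains the tuple of suffixes of $\pi_1,\ldots,\pi_i$ starting at $j$.

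The game $\mathcal G(\mathcal K,\varphi,\vec\Xi)$ has one player per quantifier. In round $j\ge1$, players $1,\ldots,n$ choose, in this order, the $j$th states of their paths. A universal player $i$ also announces which prophecies in $\Xi_i$ hold at $j$. Player $i$ has perfect recall and observes only the states and announcements of players $1,\ldots,i$. The coalition of existential players wins a play if some announcement is false or the traces satisfy $\psi$.

For LTL prophecies and alternating prefixes, this is the game of [5, Section VI], with one inessential difference. There, every copy of the system carries all prophecy variables. The additional variables do not occur in the winning condition. The coalition can treat those of universal players as false, and each existential player can recompute those of earlier existential players. Hence the winner is the same.

A play is *truthful* if all its announcements are true. Fix strategies for the coalition and paths for the universal players. By induction on $i$, exactly one truthful play is consistent with them. Winning strategies therefore define Skolem functions, and a win implies $\mathcal K\models\varphi$. For a given family of LTL prophecies, the winner is computable [5].

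**Definition 2.** Let $\mathcal C$ be a class of $\omega$-regular languages. The formula $\varphi$ is *$\mathcal C$-provable on $\mathcal K$* if the coalition wins $\mathcal G(\mathcal K,\varphi,\vec\Xi)$ for some family of prophecies from $\mathcal C$.

**Example 1.** Let $\mathcal K$ set a proposition $a$ freely from position $1$ on, and consider

$$\forall\pi_1.\,\exists\pi_2.\ \bigcirc\Big(\Diamond a_{\pi_1}\to\big(\neg a_{\pi_1}\wedge(a_{\pi_2}\leftrightarrow\bigcirc\neg a_{\pi_2})\big)\ \mathcal U\ (a_{\pi_1}\wedge a_{\pi_2})\Big).$$

The formula holds. Against the trace $\emptyset^n\{a\}\emptyset^\omega$, player 2 must set $a$ in the first round iff $n$ is even. By (F4), finitely many LTL prophecies give the same first announcements for $n$ and $n+1$ once $n$ is large. So the formula is not LTL-provable.

Our main result determines when such failures can be detected.

**Theorem 1.** *Fix a quantifier prefix. Consider the problem of deciding, for a Kripke structure $\mathcal K$ and a formula $\varphi$ with this prefix, whether $\varphi$ is LTL-provable on $\mathcal K$.*

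1. *If the prefix lies in $\exists^*\forall^*\exists^*\forall^*$, the problem is decidable, by one algorithm for all these prefixes. A sufficient family can be computed whenever one exists.*
2. *For every other prefix, the problem is $\Sigma^0_1$-complete. Hardness holds for instances in which the body is a transition invariant, $\mathcal K\models\varphi$, and a single $\omega$-regular prophecy suffices.*

The prefixes in the second item are exactly those that contain $\forall\exists\forall\exists$ as a subsequence.

## IV. Undecidability Beyond $\exists^*\forall^*\exists^*\forall^*$

### A. Hiding a Bit from the Prophecies

In Example 1, the parity of a block is a bit that a player can compute after reading the block, but that LTL cannot see. Every proper pseudovariety has a blind spot of this kind.

**Lemma 1.** *For every proper pseudovariety $\mathbf V$, there is a regular language $H\subseteq B^*$ with the following property. Every morphism $\eta$ from $B^*$ to a monoid in $\mathbf V$ satisfies $\eta(w_0)=\eta(w_1)$ for some $w_0\notin H$ and $w_1\in H$.*

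For the aperiodic monoids, which include the syntactic monoids of all LTL formulas, we can take $B=\{b\}$ and $H=(bb)^*$.

An *$\omega$-regular connective* of arity $r$ is an $\omega$-regular language $O\subseteq(\{0,1\}^r)^\omega$. The formula $O(\xi_1,\ldots,\xi_r)$ holds in a word if the sequence of truth values of $\xi_1,\ldots,\xi_r$ on its successive suffixes belongs to $O$. The Boolean operators, $\bigcirc$ and $\mathcal U$ are examples.

**Lemma 2.** *For every finite set of $\omega$-regular connectives, there is a proper pseudovariety $\mathbf V$ such that all formulas built from atoms and these connectives define $\mathbf V$-languages.*

### B. Lossy Counter Machines

A lossy counter machine $\mathcal M$ has counters $1,\ldots,k$, finitely many locations and finitely many instructions. An instruction $\iota$ leads from one location to another. It increments a counter, decrements a counter under the guard that it is positive, or has the guard that a counter is zero. Let $\mathit{eff}(\iota)\in\{-1,0,1\}^k$ be its effect.

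If the guard holds for the counter vector $n$, the instruction may lead to any $n'\in\mathbb N^k$ with $n'\le n+\mathit{eff}(\iota)$. Runs start in an initial location with all counters zero. The machine is *bounded* if it reaches only finitely many configurations.

**Lemma 3** ([11], [12]). *Boundedness of lossy counter machines is $\Sigma^0_1$-complete.*

### C. Boundedness as a Verification Game

Fix $\mathcal M$ and the language $H$ of Lemma 1. We construct a formula with prefix $\forall\pi_1\exists\pi_2\forall\pi_3\exists\pi_4$. Its four traces spell words $x,y,z,r$ with the following roles.

- Player 1 writes a purported run $x$, with a hidden bit in each unit of each counter.
- Player 2 selects a set of hidden bits and writes a message about them in $y$.
- Player 3 uses $z$ to ask for one of the selected bits.
- Player 4 must give that bit in the very first round, as $r(1)$.

**Definition 3** (Encodings). The alphabet $X$ consists of the letters of $B$, tags $\langle0\rangle,\ldots,\langle k\rangle$, the instructions of $\mathcal M$, and two letters $\mathsf{end}$ and $\dashv$.

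A *$j$-cell* is a word $w\langle j\rangle$ with $w\in B^*$. Its *bit* is $1$ iff $w\in H$. A *record* consists of a header, which is an instruction or $\mathsf{end}$, then two $0$-cells, and then any number of $j$-cells with $j\ge1$. Its *value* is the vector in $\mathbb N^k$ that counts its $j$-cells for each $j\ge1$.

A word $x\in X^\omega$ is *well formed* if it begins with $R_0\cdots R_m\dashv$, where the $R_i$ are records with values $n^i$ such that:

- the headers are $\iota_0,\ldots,\iota_{m-1},\mathsf{end}$, and the instructions $\iota_i$ form a path from the initial location;
- $n^0=0$, and the guard of $\iota_i$ holds for $n^i$ for all $i<m$.

The positions from this $\dashv$ on form the *tail*. A *gain* is a pair $(i,j)$ with $i<m$ and $n^{i+1}_j>n^i_j+\mathit{eff}(\iota_i)_j$.

A well-formed word encodes a run iff it has no gain. A finite automaton can check that a word is well formed, but it cannot check for gains. We let player 2 demonstrate a gain by transmitting bits.

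**Definition 4** (Challenges). Let $x$ be well formed. A *challenge* is a pair $(i,j)$ with $0\le i\le m$ and $1\le j\le k$. It has *sources*, which are cells, and *slots*, which are positions.

- If $i<m$, the sources are the $j$-cells of $R_i$ together with its first $\mathit{eff}(\iota_i)_j+1$ many $0$-cells. The slots are the positions of $\langle j\rangle$ in $R_{i+1}$.
- If $i=m$, the challenge is *final*. Its sources are all cells of $R_m$, and its slots are all positions of the tail.

Let $Y=\{0,1,!_1,\ldots,!_k\}$. A word $y\in Y^\omega$ is *legal*, with challenge $(i,j)$, if it has $!_j$ at the header of $R_i$, has $0$ or $1$ at each slot, and has $0$ everywhere else. A word $z\in\{0,1\}^\omega$ *queries* a cell if its first $1$ is at the tag of that cell.

The sources always precede the slots. For $i<m$ there are $n^i_j+\mathit{eff}(\iota_i)_j+1$ sources and $n^{i+1}_j$ slots, so

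$$(i,j)\text{ has at least as many slots as sources}\iff(i,j)\text{ is a gain}.\tag{1}$$

We impose the following condition on $x,y,z$ and $r\in\{0,1\}^\omega$.

> **(W)** If $x$ is well formed, then $y$ is legal, and if moreover $z$ queries a source of its challenge, then $r(1)$ is the bit of that source.

Every violation of (W) shows in a finite prefix, and these prefixes form a regular language. So we can compute a deterministic automaton for (W), with state set $Q$, that rejects exactly by entering a sink.

**Definition 5** ($\mathcal K_{\mathcal M}$ and $\varphi_{\mathcal M}$). The structure $\mathcal K_{\mathcal M}$ has the states $S=X\uplus Y\uplus(\{0,1\}\times Q)$ and allows every transition into $S$. Each state in $S$ is labeled by a proposition of its own, and $s_{\mathit{init}}$ by $\emptyset$.

We read $x$ from $\pi_1$, treating states outside $X$ as $\dashv$. We read $z$ from $\pi_3$, treating states other than $1$ as $0$. We read $y$ from $\pi_2$ and $r$ from the first component of $\pi_4$. Let
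$$\varphi_{\mathcal M}=\forall\pi_1.\,\exists\pi_2.\,\forall\pi_3.\,\exists\pi_4.\ \Box\theta,$$
where $\theta$ requires the following of the next position. The trace $\pi_2$ is in $Y$, and $\pi_4$ is in $\{0,1\}\times\{q\}$. Here $q$ is not the sink, and it is the successor of the automaton state now on $\pi_4$ under the next letters of $x,y,z,r$. The state $s_{\mathit{init}}$ stands for the initial automaton state.

Player 4 can always maintain the run of the automaton. The task of the coalition is therefore to satisfy (W) in all truthful plays.

Suppose $\mathcal M$ is bounded. Then the first gain, or the last record if there is no gain, offers a challenge with boundedly many sources and enough slots. Player 2 copies the hidden bits into the slots, where an LTL formula can look them up.

Suppose $\mathcal M$ is unbounded. Then player 1 presents a correct run that ends in a very large record. A non-final challenge has too few slots for the message. A final challenge has so many sources that the prophecies confuse two queries.

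**Theorem 2.** *Fix a proper pseudovariety $\mathbf V$ and a prefix that contains $\forall\exists\forall\exists$ as a subsequence. From a lossy counter machine $\mathcal M$, one can compute $\mathcal K$ and a formula $\varphi$ with this prefix, whose body is a transition invariant, such that:*

1. *$\varphi$ is provable on $\mathcal K$ with a single $\omega$-regular prophecy, and so $\mathcal K\models\varphi$;*
2. *if $\mathcal M$ is bounded, then $\varphi$ is LTL-provable on $\mathcal K$;*
3. *if $\mathcal M$ is unbounded, then no family of $\mathbf V$-languages proves $\varphi$ on $\mathcal K$.*

### D. Consequences

LTL-provability is in $\Sigma^0_1$, because we can enumerate the families and solve each game. Together with Lemmas 2 and 3, Theorem 2 therefore proves Theorem 1(2). It also gives two further results.

**Corollary 1.** *Let $\mathcal C$ contain the LTL-definable languages and consist of $\mathbf V$-languages for some proper pseudovariety $\mathbf V$. Then $\mathcal C$-provability is undecidable for every prefix outside $\exists^*\forall^*\exists^*\forall^*$. This applies to every extension of LTL by finitely many $\omega$-regular connectives.*

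**Corollary 2.** *No computable function of $|\mathcal K|+|\varphi|$ bounds the size of the smallest sufficient family of LTL prophecies on the LTL-provable $\forall\exists\forall\exists$ instances. This holds even for instances where it suffices to prophesy the parity of the length of one marked block.*

Indeed, take $H=(bb)^*$. The prophecy used for Theorem 2(1) is then such a parity, and a computable bound would decide boundedness.

**Remark 1.** Vacuous quantifiers do not affect truth, but they can affect provability. Insert an unused existential quantifier between $\pi_2$ and $\pi_3$ in $\varphi_{\mathcal M}$. Its player can display the bit of each cell at its tag, and the formula becomes LTL-provable for every $\mathcal M$. For this reason, Definition 1 takes each prefix as written and does not pad it to an alternating one.

## V. Decidability for $\exists^*\forall^*\exists^*\forall^*$

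Let $\varphi$ have the prefix $\exists^{n_1}\forall^{n_2}\exists^{n_3}\forall^{n_4}$, where each block in turn is chosen as long as possible.

### A. Reduction to Two Players

The first block builds its traces without observing any opponent. The last block is invisible to the coalition, so we move it into the winning condition.

Let $\Theta=(2^{\mathit{AP}})^{n_1}$, $\Lambda=(2^{\mathit{AP}})^{n_2}$, $\Delta=S^{n_2}$ and $\Gamma=S^{n_3}$. Let $W$ be the set of all $(t,x,h,y)\in(\Theta\times\Lambda\times\Delta\times\Gamma)^\omega$ such that:

- $t$ is a tuple of traces of $\mathcal K$; and
- if $h$ is a tuple of paths labeled $x$, then $y$ is a tuple of paths, and $\psi$ holds for $t$, $x$, $\ell(y)$ and all choices of the last $n_4$ traces.

The set $W$ is effectively $\omega$-regular. Fix a deterministic parity automaton for it, with states $Q$, initial state $q_0$ and coloring $\mathit{col}:Q\to C$.

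**Definition 6.** Let $t\in\Theta^\omega$, and let $\Xi$ be a finite set of LTL-definable languages over $\Theta\times\Lambda$. In round $j$ of the game $\mathcal G(t,\Xi)$, the *refuter* chooses $x(j)$ and $h(j)$ and announces which members of $\Xi$ hold at position $j$ of $(t,x)$. Then the *verifier* chooses $y(j)$. She wins if an announcement is false or $(t,x,h,y)\in W$. The word $t$ is *good* if she wins $\mathcal G(t,\Xi)$ for some $\Xi$.

The word $t$ may serve the prophecies as a clock, and its least period determines how far that clock counts. A nonempty word is *primitive* if it is not a power of a shorter word.

**Lemma 4.** *The formula $\varphi$ is LTL-provable on $\mathcal K$ iff some word $uv^\omega$ with $v$ primitive is good.*

### B. Transformers and Forecasts

Let $\Omega=Q\times(C\cup\{\infty\})$. A pair $(q,c)\in\Omega$ records the automaton state and the least color seen since the last reset. A letter that takes $q$ to $q'$ takes $(q,c)$ to $(q',\min(c,\mathit{col}(q')))$.

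Let $\mathbb F$ be the finite monoid of monotone maps $2^\Omega\to2^\Omega$, with product $fg=f\circ g$ and the pointwise order. The product is monotone in both arguments. For a letter $(\vartheta,\lambda)\in\Theta\times\Lambda$, define

$$f_{(\vartheta,\lambda)}(Z)=\{o\in\Omega\mid\forall h\in\Delta.\ \exists y\in\Gamma.\ (\vartheta,\lambda,h,y)\text{ takes }o\text{ into }Z\}.$$

Extend this to a morphism $w\mapsto f_w$ on $(\Theta\times\Lambda)^*$. If $o\in f_w(Z)$, a verifier who knows that $w$ comes next can force the play from $o$ into $Z$. Otherwise, the refuter can play $w$ and force it out of $Z$.

Fix $N\ge1$ with $f^{2N}=f^N$ for all $f\in\mathbb F$.

**Definition 7.** For $f\in\mathbb F$, let $f^\sharp(Z)$ be the greatest set $P$ with $P\subseteq f^N(Z)\cap f(P)$. For $F\subseteq\mathbb F$, let $\langle F\rangle$ be the closure of $F$ under product and $\sharp$.

The map $f^\sharp$ describes a refuter who repeats $f$ for as long as he likes and gives notice $N$ repetitions before he stops. By (F4), LTL prophecies cannot force him to give more than a bounded amount of notice.

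**Lemma 5.** *For all $f\in\mathbb F$, we have $f^\sharp\le f^N$ and $ff^\sharp=f^\sharp=f^\sharp f$.*

The next lemma shows that such repetitions account for everything first-order prophecies miss on finite words.

**Lemma 6.** *Let $A$ be a finite nonempty alphabet, let $f_a\in\mathbb F$ for each $a\in A$, and let $T=\langle\{f_a\mid a\in A\}\rangle$. There is a map $\mathit{val}:A^*\to\mathbb F$ with FO-definable fibers such that $\mathit{val}(\varepsilon)=\mathrm{id}$, $\mathit{val}(A^+)\subseteq T$, and*
$$\mathit{val}(aw)\le f_a\,\mathit{val}(w)\qquad\text{for all }a\in A,\ w\in A^*.\tag{2}$$

We call such a map a *forecast*. By (2), a verifier who is told the next letter and the forecast for the rest can, step by step, keep the guarantee given by the first forecast.

### C. A Finite Criterion

**Definition 8.** For $f,g\in\mathbb F$, the *summary game* $\mathcal S(f,g)$ is played as follows. The verifier first chooses $Z$ with $(q_0,\infty)\in f(Z)$, and the refuter picks a pair $(q,c)\in Z$. In every later round, she chooses $Z$ with $(q,\infty)\in g(Z)$, where $q$ is the state he picked last, and he again picks a pair from $Z$. A player who cannot move loses. The verifier wins an infinite play if the least $c$ picked infinitely often is even, where $\infty$ counts as odd.

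This is a finite parity game. For $u\in\Theta^*$, let
$$F_u=\{f_w\mid w\in(\Theta\times\Lambda)^*\text{ has }\Theta\text{-component }u\}.$$

**Theorem 3.** *Let $v$ be primitive. The word $uv^\omega$ is good iff the verifier wins $\mathcal S(f_0f,g)$ for all $f_0\in F_u$ and all $f,g\in\langle F_v\rangle$.*

Theorem 1(1) follows. The criterion depends only on $F_u$ and $F_v$. Since $F_{uu'}=F_uF_{u'}$, the map $u\mapsto F_u$ is a morphism into a finite monoid. We can thus compute its image and, for each $F$ in the image, a finite automaton for $\{v\mid F_v=F\}$.

It is decidable whether this automaton accepts a primitive word. Over a one-letter alphabet, the letter is the only candidate. Over a larger alphabet, a deterministic automaton with $n\ge2$ states that accepts a primitive word accepts one of length at most $3n-3$ [18].

So we can list all pairs $(F_u,F_v)$ with $v$ primitive and solve their summary games. By Lemma 4 and Theorem 3, this decides LTL-provability. If the answer is positive, enumeration finds a sufficient family.

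## VI. Related Work

*Prophecies for Hyperproperties.* Prophecy variables are due to Abadi and Lamport [7]. Coenen et al. [3] use LTL prophecies in the verification game for $\forall^*\exists^*$, and Correnson and Finkbeiner [8] develop interactive proofs for this fragment. Our framework is that of Beutner and Finkbeiner [5]. The closest results are the completeness theorems for $\omega$-regular prophecies [4], [6] and their recent extension to visibly pushdown specifications [19]. In these settings, provability coincides with truth. Our results are consistent with them and with the conjecture in [5], which concerns $\omega$-regular prophecies. We know of no earlier undecidability result for the existence of prophecies over finite systems.

*Undecidability.* Incomparable information is the classical obstacle in distributed synthesis [9], [10]. There it is part of the given architecture, whereas here it arises from the limits of the prophecy logic. Our counting argument is the deterministic one-way lower bound for the index function in communication complexity (see [20]). Lossy counter machines as a source of undecidability are due to Mayr [11]. Lemma 2 is an algebraic form of the theorem of Beauquier and Rabinovich [17] that monadic logic has no finite basis of modalities.

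*First-Order Separation.* The closure $\langle F\rangle$ is modeled on Henckell's description of aperiodic pointlike sets [13] and on the separation algorithm of Place and Zeitoun [14]. The induction in Lemma 6 follows the scheme used by Wilke [21], Place and Zeitoun [14], and van Gool and Steinberg [22]. Related iteration operators on lattices occur in the theory of flows [26]. Separation asks for one approximation of a whole word. A strategy also needs the approximations of successive suffixes to be consistent, which is inequality (2).

*Lookahead.* Summarizing blocks of a play by automaton states and colors is standard in delay games [23], where the lookahead is a finite part of the input. First-order definability of a given rational function is decidable [24]. In our problem, no function is given, and both the lookahead and the strategies have to be found.

## VII. Conclusion and Future Work

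The existence of sufficient LTL prophecies is decidable exactly for the prefixes in $\exists^*\forall^*\exists^*\forall^*$. Beyond them, a procedure that finds such prophecies whenever they exist must run forever on some true formulas, and adding finitely many $\omega$-regular connectives does not change this.

We have not determined the complexity of the decidable cases. Remark 1 suggests a further question. An auxiliary existential trace acts as a history variable that prophecies can read, and it would be useful to know how much history is needed to make LTL prophecies complete.

## Appendix A. Undecidability

*Proof of Lemma 1.* Take a finite monoid $B\notin\mathbf V$, regard it as an alphabet, and let $\alpha:B^*\to B$ evaluate products. The monoid $B$ is a quotient of a submonoid of the product of the syntactic monoids of the languages $\alpha^{-1}(b)$, for $b\in B$. So one of these languages, $H$, has its syntactic monoid outside $\mathbf V$. A morphism $\eta$ without the required pair of words would recognize $H$, which is impossible for a monoid in $\mathbf V$. ∎

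*Proof of Lemma 2.* Say that $L$ has *type* $(t,d)$, with $d\ge1$, if $w^t\approx_Lw^{t+d}$ for all finite words $w$. Every $\omega$-regular language has a type, and atoms have type $(1,1)$. A type remains valid if $t$ is increased or $d$ is replaced by a multiple.

Suppose $\xi_1,\ldots,\xi_r$ have type $(t,d)$ and $O$ has type $(t',d')$. Consider the words $p\,(w^d)^j\,w^ts$ for $j\ge0$. At a position in $p$ or in a copy of $w^d$, the truth values of the $\xi_i$ do not depend on how many further copies of $w^d$ follow. The sequence of truth values therefore has the form $PZ^jE$, with $P,Z,E$ independent of $j$. Hence $O(\xi_1,\ldots,\xi_r)$ has type $(t+t'd,\,dd')$.

Fix a type $(t',d')$ for each connective, and a prime $\rho$ that divides none of the numbers $d'$. By induction, every formula has a type $(t,d)$ with $\rho\nmid d$. The finite monoids that satisfy an identity $x^t=x^{t+d}$ with $\rho\nmid d$ form a pseudovariety, and it omits $\mathbb Z/\rho\mathbb Z$. ∎

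*Proof of Lemma 3.* We recall the standard argument. Membership in $\Sigma^0_1$ follows by exploring the reachable configurations.

For hardness, take a deterministic Minsky machine that starts with zero counters and counts its steps in one of them. Simulate it with an additional budget counter, which pays for increments and is refunded by decrements. When an increment finds the budget empty, move the contents of all counters into the budget, add one, and restart.

If the Minsky machine diverges, the run without losses is unbounded. Suppose it halts, and its counter sum never exceeds $b$. A simulation that starts with budget $b$ can restart only after a loss. So the total of all counters never exceeds $b$. ∎

*Proof of Theorem 2.* We first treat the prefix $\forall\exists\forall\exists$, using Definition 5.

**Item 1.** Player 2 writes $!_1$ at the first $\mathsf{end}$ and $0$ elsewhere. The single prophecy, in $\Xi_3$, states that the maximal block of $B$-letters in $x$ directly before the first $1$ of $z$ belongs to $H$. Player 4 takes its value at position $1$ as $r(1)$. This satisfies (W).

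**Item 2.** Let $n_{\max}$ bound the counter sums of the reachable configurations. For $1\le j\le k$, put into $\Xi_1$ the prophecy $\gamma_j$:

> The current letter is an instruction $\iota$, and for some $n\le n_{\max}$, the current record has exactly $n$ tags $\langle j\rangle$ and the next record has more than $n+\mathit{eff}(\iota)_j$ of them.

Put into $\Xi_3$ the prophecy $\gamma$:

> For some $e\le n_{\max}+2$, the word $z$ queries the $e$th source of the challenge marked in $y$, and $y$ has a $1$ in the $e$th slot.

Only the meaning of these statements on well-formed $x$ and legal $y$ matters. They count tags and positions only up to fixed thresholds, so they can be written in FO, and by (F1) in LTL.

Player 2 waits for the first header at which some $\gamma_j$ is announced or the letter is $\mathsf{end}$. There she writes $!_j$ for the least such $j$, or $!_1$ at $\mathsf{end}$. She then computes the bits of the sources as they pass, and writes the $e$th bit into the $e$th slot. Everywhere else she writes $0$. Player 4 takes the value of $\gamma$ at position $1$ as $r(1)$.

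Consider a truthful play with well-formed $x$. If there is no gain $(i',j')$ with $i'<i$, then $n^i$ is the counter vector of a reachable configuration. In that case $\gamma_j$ holds at the header of $R_i$ iff $(i,j)$ is a gain. By induction on $i$, player 2 selects a gain or a final challenge, at a record whose value is reachable. This challenge has at most $n_{\max}+2$ sources. It has at least as many slots, by (1) or because the tail is infinite. So $y$ is legal, and if $z$ queries a source, then $\gamma$ gives its bit. Thus (W) holds.

**Item 3.** Suppose $\mathcal M$ is unbounded and the coalition has winning strategies for a family of $\mathbf V$-languages. Let $\Sigma=X\times Y\times\{0,1\}$, and regard all prophecies as languages over $\Sigma$. Their syntactic morphisms combine into a morphism $\eta:\Sigma^*\to M$ with $M\in\mathbf V$. It has the following property.

> $(*)$ Replacing a finite factor by one with the same image under $\eta$ does not change the value of any prophecy at any position up to the start of that factor.

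For $w\in B^*$, let $\hat w\in\Sigma^*$ be $w$ with $0$ in the other two components. Lemma 1 gives $w_0\notin H$ and $w_1\in H$ with $\eta(\hat w_0)=\eta(\hat w_1)$.

Choose a run whose last configuration has counter sum greater than $|M|$. Encode it as $x^0=R_0\cdots R_m\dashv^\omega$, with $w_0$ in every cell. In truthful plays, the word written by player 2 depends only on the path of player 1, and it is legal whenever $x$ is well formed. Let $(i,j)$ be her challenge on $x^0$, with sources $I$ and slots $J$.

*The challenge does not depend on the source bits.* For $\beta\in\{0,1\}^I$, obtain $x^\beta$ from $x^0$ by putting $w_{\beta(c)}$ into each source $c$. We identify the cells and slots of these words by their order. All changes lie after the header of $R_i$. By $(*)$, player 2 sees the same letters and announcements up to and including that header, so she issues the same challenge. Her word is legal, and is therefore determined by $x^\beta$ and the message $\mathit{msg}(\beta)\in\{0,1\}^J$ that she writes into the slots.

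*The answer depends only on the query and the message.* For $c\in I$ and $\mu\in\{0,1\}^J$, let $U(c,\mu)\in\Sigma^\omega$ have the following three components: the word $x^0$, the legal word with challenge $(i,j)$ and message $\mu$, and the word whose only $1$ is at the tag of $c$. Let $\mathit{ans}(c,\mu)$ be the bit that player 4 chooses in round $1$ when she sees the first letter of $U(c,\mu)$ and the true values of the prophecies there. If her move carries no bit, let it be $0$.

Consider the truthful play in which player 1 plays $x^\beta$ and player 3 writes a single $1$, at the tag of $c$. Both $y$ and $z$ are $0$ at all $B$-letters. So the word $(x,y,z)$ of this play arises from $U(c,\mathit{msg}(\beta))$ by replacing finitely many factors $\hat w_0$ with $\hat w_1$, all after position $1$. By $(*)$, player 4 makes the same first observation on both words. Since the play satisfies (W),

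$$\mathit{ans}(c,\mathit{msg}(\beta))=\beta(c)\qquad\text{for all }\beta\in\{0,1\}^I,\ c\in I.\tag{3}$$

*The challenge is final.* By (3), the map $\mathit{msg}$ is injective. If $i<m$, this gives $|I|\le|J|$, so $(i,j)$ is a gain by (1). But $x^0$ encodes a run. Hence $i=m$, and $|I|>|M|$.

*Two queries are confused.* Split $U(c,\mu)$ at the start of the tail. The finite part $p_c$ depends only on $c$, and the infinite part depends only on $\mu$. There are sources $c\ne c'$ with $\eta(p_c)=\eta(p_{c'})$. The words $p_c$ and $p_{c'}$ have the same first letter, so $(*)$ gives $\mathit{ans}(c,\mu)=\mathit{ans}(c',\mu)$ for all $\mu$. This contradicts (3) for any $\beta$ with $\beta(c)\ne\beta(c')$.

**Longer prefixes.** Give the four roles to quantifiers that form a subsequence $\forall\exists\forall\exists$. Add to $\theta$ the requirement that every other existential trace is in state $0$ at the next position. The other universal traces do not occur in the body. Items 1 and 2 are unaffected.

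For item 3, let the other universal players stay in state $0$. In truthful plays that follow the winning strategies, all additional traces are then constant. The prophecies visible to the player in the fourth role become languages over $\Sigma$, and $\eta$ is defined from these as before. The observations of the player in the second role again depend only on the path of the player in the first. The rest of the argument is unchanged. ∎

## Appendix B. Forecasts

*Proof of Lemma 5.* The inequality holds by definition. Let $P=f^\sharp(Z)$. By monotonicity,
$$P\subseteq f(P)\subseteq\cdots\subseteq f^N(P)\subseteq f^{2N}(Z)=f^N(Z).$$
So $f(P)\subseteq f^N(Z)\cap f(f(P))$, and the maximality of $P$ gives $f(P)=P$. Hence $ff^\sharp=f^\sharp$, and $f^\sharp(Z)$ is the greatest fixed point of $f$ inside $f^N(Z)$.

A fixed point of $f$ lies inside $f^N(Z)$ iff it lies inside $f^{N+1}(Z)$: apply $f$ for one direction and $f^{N-1}$ for the other. Thus $f^\sharp(f(Z))=f^\sharp(Z)$. ∎

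*Proof of Lemma 6.* We use lexicographic induction on $(|T|,|A|)$.

**Case 1: $A=\{a\}$.** Let $\mathit{val}(a^i)=f_a^i$ for $i<N$ and $\mathit{val}(a^i)=f_a^\sharp$ for $i\ge N$. Lemma 5 gives (2). It also shows that for $i\ge1$, the value lies in both $f_a(T\cup\{\mathrm{id}\})$ and $(T\cup\{\mathrm{id}\})f_a$.

**Case 2: $f_aT=T=Tf_a$ for all $a\in A$.** Multiplication by $f_a$, on either side, permutes $T$. So the idempotent $f_a^N$ is an identity element $e$ of $T$, which is the same for all $a$. By Lemma 5, $f_a^\sharp\le e$ and $f_a^\sharp=f_af_a^\sharp\le f_a$.

Let $p$ be the product of all $f_a^\sharp$, in any order. Then $p\le e$, and $p\le f_a$ for every $a$. The powers of $p$ decrease, so $g=p^N=p^{2N}$ satisfies $pg=g$. We obtain $g\le f_a$ and $g=pg\le f_ag$. Hence the map with constant value $g$ on $A^+$ is a forecast.

**Case 3: neither case applies.** Then $|A|\ge2$, and for some $a$, one of the sets $f_aT$ and $Tf_a$ is a proper subset $T'$ of $T$. The set $T'$ is closed under products. It is also closed under $\sharp$, because $g^\sharp=gg^\sharp=g^\sharp g$.

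Let $A'=A\setminus\{a\}$. Case 1 gives a forecast $\mathit{val}_a$ for $\{a\}$. Induction gives a forecast $\mathit{val}'$ for $A'$. It also gives a forecast $\mathit{val}''$ for the alphabet $T'$, in which each letter stands for itself.

We cut words into *pieces* and give each piece a value $\nu$. Below, $w$ ranges over $(A')^*$.

- If $T'=f_aT$, cut wherever a letter of $A'$ is followed by $a$. Pieces have the form $a^iw$, and $\nu(a^iw)=\mathit{val}_a(a^i)\,\mathit{val}'(w)$.
- Otherwise, cut wherever $a$ is followed by a letter of $A'$. Pieces have the form $wa^i$, and $\nu(wa^i)=\mathit{val}'(w)\,\mathit{val}_a(a^i)$.

In both cases, $\nu$ satisfies (2) on words of the respective form. A piece that is neither first nor last contains both $a$ and a letter of $A'$. By the last sentence of Case 1, its value lies in $T'$.

For a word with pieces $w_1,\ldots,w_n$, let $\mathit{val}$ be $\nu(w_1)$ if $n=1$. For $n\ge2$, let it be
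$$\nu(w_1)\cdot\mathit{val}''\big(\nu(w_2),\ldots,\nu(w_{n-1})\big)\cdot\nu(w_n),$$
where the argument of $\mathit{val}''$ is a possibly empty word over $T'$. This value lies in $T$.

The cuts are FO-definable, and so is the value of a piece, by relativizing quantifiers. In the sentences for $\mathit{val}''$, let the variables range over the first positions of the inner pieces, and replace letter tests by tests of $\nu$. This shows that $\mathit{val}$ has FO-definable fibers.

It remains to check (2) when a letter $b$ is prepended to a word $w$ with pieces $w_1,\ldots,w_n$. If $w$ is empty or $b$ joins the first piece, this follows from the inequality for $\nu$. Otherwise, $b$ is a piece of its own, and $\nu(b)\le f_b$. For $n=1$, we get $\mathit{val}(bw)=\nu(b)\nu(w_1)\le f_b\,\mathit{val}(w)$. For $n\ge2$, the piece $w_1$ has become an inner piece, and (2) for $\mathit{val}''$ gives

$$\begin{aligned}\mathit{val}(bw)&=\nu(b)\,\mathit{val}''\big(\nu(w_1),\ldots,\nu(w_{n-1})\big)\,\nu(w_n)\\&\le f_b\,\nu(w_1)\,\mathit{val}''\big(\nu(w_2),\ldots,\nu(w_{n-1})\big)\,\nu(w_n)=f_b\,\mathit{val}(w).\qquad∎\end{aligned}$$

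## Appendix C. Decidability

*Proof of Lemma 4.* Under fixed strategies, the first block produces a fixed tuple of traces $t$. The players of the third block observe the same moves of the opponents, so they can be merged into one verifier. All prophecies of the second block can be attached to its last quantifier. No existential player observes the fourth block. So all its truthful choices are won iff $\psi$ holds for all choices of its traces, as $W$ requires.

The players of $\mathcal G(t,\Xi)$ may make moves that do not follow $\mathcal K$, but by the definition of $W$ this helps neither of them. If a winning verifier strategy prescribes such a move against a refuter who follows $\mathcal K$, the history has no truthful continuation in $\mathcal K$, and any proper moves will do from there on. So $\varphi$ is LTL-provable iff some $t$ is good.

Now fix $\Xi$, and take a deterministic parity automaton for the winning condition of Definition 6, which is $\omega$-regular. Turn it into an automaton over $\Theta$ by resolving the refuter's move universally and then the verifier's move existentially. This alternating parity automaton accepts $t$ iff the verifier wins $\mathcal G(t,\Xi)$. Its language is $\omega$-regular. If it is nonempty, it contains a word $uv^\omega$, and we can replace $v$ by its primitive root. ∎

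*Proof of Theorem 3.* Let $t=uv^\omega$. Let $A$ be the set of *blocks*, that is, of words over $\Theta\times\Lambda$ with $\Theta$-component $v$. Then $F_v=\{f_a\mid a\in A\}$. In every play, $(t,x)=w_0\alpha$, where $w_0$ has $\Theta$-component $u$ and $\alpha\in A^\omega$.

**The criterion is sufficient.** Take a forecast $\mathit{val}$ for $A$. By (F2), there is a morphism $\eta$ from $A^*$ to a finite aperiodic monoid such that $\eta(w)$ determines $\mathit{val}(w)$. Let $L_m=\eta^{-1}(m)\cap A^+$. By Ramsey's theorem, $\alpha$ belongs to some $L_sL_e^\omega$ with $e$ idempotent. By (F3), this language and $L_e^\omega$ are FO-definable. Let $(s,e)$ be the first such pair in a fixed order.

Divide $\alpha$ into *segments*. The first is the shortest prefix in $L_s$ whose remainder lies in $L_e^\omega$. Each later one is the shortest prefix of the current remainder that lies in $L_e$ and again leaves a remainder in $L_e^\omega$. This process never gets stuck.

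*The prophecies.* Since $v$ is primitive, it occurs in $v^\omega$ only at block boundaries. So the boundaries are FO-definable in $(t,x)$, and in each suffix that starts at a boundary. By (F1), LTL prophecies can therefore answer any fixed FO question about $\alpha$ at position $1$, and any such question about the remaining blocks at a boundary.

At position $1$, let the prophecies reveal $w_0$ and $(s,e)$. At a boundary, let $m$ be the image under $\eta$ of the part of the current segment that has been played. The verifier remembers $m$. The unplayed part of the segment is the shortest nonempty prefix $w$ of the remaining blocks that leaves a remainder in $L_e^\omega$ and satisfies $m\,\eta(w)=s$ in the first segment, or $m\,\eta(w)=e$ in a later one.

Write $w=aw'$ with $a\in A$. For fixed $m,s,e$ and each of the two kinds of segment, finitely many FO questions determine $a$, the value $\mathit{val}(w')$, and whether $w'$ is empty. There are finitely many such parameters, so one finite set $\Xi$ supplies all these answers.

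*The strategy.* Let $f_0=f_{w_0}$, and let $f,g\in\langle F_v\rangle$ be the values of $\mathit{val}$ on $L_s$ and $L_e$. The verifier follows a winning strategy of $\mathcal S(f_0f,g)$. It provides a set $Z$ with $(q_0,\infty)\in f_0(f(Z))$. She knows $w_0$, so she can reach a pair in $f(Z)$ while $w_0$ is played.

She then maintains the following invariant at block boundaries: the current pair lies in $\mathit{val}(w)(Z)$, where $w$ is the unplayed part of the segment. She can do so because $\mathit{val}(aw')(Z)\subseteq f_a(\mathit{val}(w')(Z))$ by (2), and she knows both $a$ and $\mathit{val}(w')$.

At the end of the segment, the current pair $(q,c)$ lies in $Z$. She treats it as the refuter's move in the summary game and resets it to $(q,\infty)$. Her strategy there provides a new set $Z$ with $(q,\infty)\in g(Z)$, which is the invariant for the next segment.

In a truthful play, the numbers $c$ are the least colors of consecutive nonempty parts of the automaton's run. The summary play is won, so the run is accepting. Thus $t$ is good.

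**The criterion is necessary.** Suppose the verifier does not win some $\mathcal S(f_0f,g)$. By determinacy, the refuter wins it. Fix any $\Xi$. Let $k$ bound the quantifier ranks of FO sentences defining its members, and write $\equiv$ for $\equiv_k$ over the alphabet $\Theta\times\Lambda$. Fix a multiple $n\ge2^k$ of $N$.

Say that $w\in A^+$ *realizes* $\phi\in\mathbb F$ if the following holds for every continuation $\sigma\in A^\omega$, every $Z\subseteq\Omega$ and every $o\notin\phi(Z)$. Starting from $o$ at a block boundary, the refuter can play finitely many rounds such that, whatever the verifier does:

- the letters of $(t,x)$ in these rounds form a word $w'\in A^+$ with $w'\equiv w$;
- his announcements are the true ones for $w'\sigma$;
- the pair reached lies outside $Z$.

The word $w'$ may depend on her moves. By (F4), his announcements remain true if $\sigma$ is replaced by an equivalent word.

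*Every element of $\langle F_v\rangle$ is realized.* A block $a$ realizes $f_a$, by the definition of $f_a$.

Suppose $w_1$ realizes $\phi_1$ and $w_2$ realizes $\phi_2$. Then $w_1w_2$ realizes $\phi_1\phi_2$. The refuter first uses $w_1$ with continuation $w_2\sigma$ to end outside $\phi_2(Z)$. He then uses $w_2$ with continuation $\sigma$ to end outside $Z$.

Suppose $w$ realizes $\phi$. We show that $w^n$ realizes $\phi^\sharp$. Let $P_0=\phi^N(Z)=\phi^n(Z)$ and $P_{i+1}=P_0\cap\phi(P_i)$. This sequence decreases to $\phi^\sharp(Z)$. We treat the pairs $o\notin P_i$ by induction on $i$.

If $o\notin P_0$, we use that $w^n$ realizes $\phi^n$. Otherwise, $i\ge1$ and $o\notin\phi(P_{i-1})$. The refuter uses $w$ with continuation $w^n\sigma$ to end outside $P_{i-1}$. By induction, he then ends outside $Z$ with a word equivalent to $w^n$, which makes his earlier announcements true. The whole word is equivalent to $w^{n+1}\equiv w^n$, as required.

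*The refuter wins $\mathcal G(t,\Xi)$.* Let $f_0=f_{w_0}$, where $w_0$ has $\Theta$-component $u$, and let $w_f$ and $w_g$ realize $f$ and $g$. Consider a history of the summary game that follows his winning strategy and ends with the verifier to move. Let $q$ be its current state, and let $\phi$ be the map that constrains her move, which is $f_0f$ or $g$. Let $R$ be the set of pairs with which his strategy answers some move of hers. Then
$$(q,\infty)\notin\phi(\Omega\setminus R).$$
Otherwise she could choose $\Omega\setminus R$, and his answer would lie both in this set and in $R$.

In $\mathcal G(t,\Xi)$, he first plays $w_0$, with the announcements for $w_0w_fw_g^\omega$, and ends outside $f(\Omega\setminus R)$. He then uses $w_f$ with continuation $w_g^\omega$ to reach a pair in $R$. By the definition of $R$, this pair extends the summary history in accordance with his strategy. He resets the color to $\infty$ and repeats the last step forever, each time with $w_g$, continuation $w_g^\omega$, and the set $R$ of the extended history.

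By (F4), each actual continuation is equivalent to the one he assumed. So all his announcements are true. He wins the summary play, so the automaton's run is rejecting. Since $\Xi$ was arbitrary, $t$ is not good. ∎
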